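# Lower Bounds and Near-Optimal Multiplier Updates for State-wise Safety in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The augmented Lagrangian multiplier network (ALaM) enforces a constraint at every state with a multiplier function and a capped quadratic penalty. Its convergence theory gives no rate. We study how far any multiplier update can improve on it. We consider convex, strictly feasible problems whose constraint is Lipschitz on an $n$-dimensional cube of states. A method accesses the problem through $K$ exact policy subproblems, and its error is the larger of the return gap and the worst-state violation. With a constant penalty, the averaged ALaM policy has worst-case error of order $K^{-1/(n+1)}$. For a fixed positive penalty cap, we prove that every multiplier update, even a randomized one, has worst-case error at least of order $K^{-(n+6)/(2n+2)}$. For $n\ge4$, we construct a deterministic update that attains this rate up to logarithmic factors. Without a penalty, the optimal rate is $K^{-1/2-1/n}$ for $n\ge2$, again up to logarithms. Thus the ALaM exponent tends to zero with the dimension, whereas the optimal exponent tends to $1/2$, with or without the penalty. The upper bounds count subproblem solves and make no claim of computational efficiency.

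## I. Introduction

A safe policy must be safe wherever the agent starts. State-wise formulations of reinforcement learning (RL) express this by one constraint per initial state, so their Lagrange multiplier is a function of the state [2]. How to update multipliers is a central design question, and proposals include gradient ascent, PID control [3] and augmented Lagrangian steps.

Zhang et al. [1] proposed ALaM, which adds a capped quadratic penalty and fits the multiplier to the classical dual target. Under convexity and exact function approximation, they show that the multipliers converge weakly in $L^2$ and that weak cluster points of the policies are optimal. Their penalty averages over states, while safety concerns the worst state. This raises a quantitative question: how small can the worst-state violation be after $K$ subproblems, if the multiplier update may be redesigned freely?

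Existing upper bounds do not settle this. Proximal point estimates [4], [6] depend on the $L^2$ norm of a multiplier, which can be arbitrarily large here. The resulting dependence on dimension is known for quadratic penalties in optimal control [5]. Multiplicative updates give rates of order $K^{-1/2}$, up to logarithms [7], [8], but do not exploit the penalty. On the negative side, Klein and Young [9] proved lower bounds for methods that combine solutions of linear Lagrangian subproblems. Their model has neither a quadratic penalty nor regularity across states.

The closest techniques come from first-order optimization over $\ell_1$ balls. Our hard problems follow the pattern of nearly tied affine pieces in [10], [11]. Matching upper bounds in mismatched norms were obtained recently [12]–[14], including a $K^{-3}$ rate under Euclidean smoothness. From [13], [14] we borrow the idea of running a level method on slowly moving centers of nested convex sets. Our center is an entropic variant of the Steiner point [15], and our averaging follows accelerated level methods [16]. These results do not apply directly: the state resolution must be chosen, and the one-sided penalty has no curvature where the constraint is sufficiently slack.

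Our contributions concern the convex Lipschitz problems of Assumption 1, with exact subproblem solves. For a penalty cap $\rho_{\max}\ge0$, define the length scale
$$s=\min\Big\{K^{-1/n},\ \big(\rho_{\max}K^{5/2}\big)^{-1/(n+1)}\Big\},\tag{1}$$
where the second entry is $+\infty$ if $\rho_{\max}=0$.

- We determine the worst-case rate of averaged ALaM for every penalty schedule. With a constant penalty, it needs order $\varepsilon^{-(n+1)}$ subproblems to reach error $\varepsilon$ (Theorem 1).

- We prove that every randomized multiplier method has worst-case expected error at least $2^{-18}sK^{-1/2}$. This holds for all $n$, $K$ and $\rho_{\max}$, even on problems that have a bounded optimal multiplier (Theorem 2).

- We construct a deterministic method with error $O\big(n^2\log^9K\,(sK^{-1/2}+K^{-1})\big)$. It matches the lower bound, up to the factor $n^2\log^9K$, whenever $s\ge K^{-1/2}$ (Theorem 3).

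To our knowledge, these are the first matching bounds over all multiplier updates for a continuum of Lipschitz constraints.

## II. Preliminaries

### A. State-wise constrained problem

Let the initial state be uniform on $\mathcal X=[0,1]^n$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathcal X)$, and $|W|$ for volume. As in [1], the problem is
$$J^\star=\max_{\pi\in\Pi}J(\pi)\quad\text{s.t.}\quad F^\pi(x)\le0,\ \ \forall x\in\mathcal X,$$
where $J$ is the return and $F^\pi$ is a feasibility function.

**Assumption 1.**
1. The policy class $\Pi$ is compact and convex. The maps $J$ and $\pi\mapsto F^\pi\in L^2(\mathcal X)$ are continuous.
2. $J$ is concave, and $F^\pi(x)$ is convex in $\pi$ for every $x$.
3. $0\le J\le1$, $|F^\pi|\le1$, and $|F^\pi(x)-F^\pi(x')|\le\|x-x'\|_\infty$.
4. Some policy satisfies $F^\pi\le-1/2$ on $\mathcal X$.

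Boundedness, continuity and convexity are the conditions of [1]. We add Lipschitz regularity and strict feasibility, and we allow a restricted policy class. Define
$$v(\pi)=\max_x\big(F^\pi(x)\big)_+,\qquad \operatorname{err}(\pi)=\max\{J^\star-J(\pi),\,v(\pi)\},\qquad V(\pi)=-J(\pi)+3v(\pi).$$

### B. Multiplier methods

The augmented Lagrangian of [1] is
$$L(\pi,\lambda,\rho)=-J(\pi)+\int\psi_\rho\big(\lambda(x),F^\pi(x)\big)\,dx,\qquad \psi_\rho(\lambda,F)=\frac{(\lambda+\rho F)_+^2-\lambda^2}{2\rho}.$$
We set $\psi_0(\lambda,F)=\lambda F$, which gives the ordinary Lagrangian.

**Definition 1 (Multiplier method).** A $K$-step multiplier method knows $\Pi$ and makes at most $K$ adaptive queries. A query consists of a nonnegative $\lambda\in L^2(\mathcal X)$ and a penalty $\rho\in[0,\rho_{\max}]$. The answer is a minimizer $\pi$ of $L(\cdot,\lambda,\rho)$, the number $J(\pi)$ and the entire function $F^\pi$. The method may use randomness and unlimited computation, and it may output any policy in $\Pi$.

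This covers ALaM, dual ascent, and PID or momentum updates with any multiplier architecture, provided the subproblems are solved exactly. It excludes other access to the problem, such as derivatives of $F^\pi$ in $\pi$. Our upper bounds hold for any choice among minimizers. Our lower bounds hold when the minimizer of least Euclidean norm is returned.

The following facts are standard; see [4] and [1, Lemma 2] for the first.

**Lemma 1.** *(a) If $\pi^+$ minimizes $L(\cdot,\lambda,\rho)$, then it minimizes $L(\cdot,\lambda^+,0)$, where $\lambda^+=(\lambda+\rho F^{\pi^+})_+$.*

*(b) Every policy satisfies $\operatorname{err}(\pi)\le V(\pi)+J^\star$.*

*Proof.* (a) The function $\psi_\rho(\lambda,\cdot)$ is nondecreasing, with derivative $(\lambda+\rho F)_+$. Comparing $\pi^+$ with $(1-t)\pi^++t\pi$ and using convexity gives
$$0\le-t\big(J(\pi)-J(\pi^+)\big)+\int\Big[\psi_\rho\big(\lambda,F^{\pi^+}+t(F^\pi-F^{\pi^+})\big)-\psi_\rho\big(\lambda,F^{\pi^+}\big)\Big]dx.$$
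Divide by $t$ and let $t\downarrow0$.

(b) Mix $\pi$ with the strictly feasible policy, giving the latter weight $t=2v(\pi)/(1+2v(\pi))$. The mixture is feasible, so $J^\star\ge J(\pi)-t\ge J(\pi)-2v(\pi)$. Hence $J^\star-J(\pi)+3v(\pi)$ is at least both $v(\pi)$ and $J^\star-J(\pi)$. ∎

### C. One-step environments

Our examples are given by functions $J(a)$ and $F^a(x)$ of an action $a$ in a polytope. Each is a deterministic MDP with discount $\gamma\in(0,1)$ and with the constant policies as $\Pi$.

To see this, take the state space $\mathcal X\sqcup[-1,1]$. At $x\in\mathcal X$, action $a$ earns $J(a)$ and leads to the absorbing state $\zeta=F^a(x)$, which earns nothing. Let the safety function be $h=0$ on $\mathcal X$ and $h(\zeta)=\zeta/\gamma$. Then $(1-\gamma)\sum_t\gamma^th(x_t)$ is a feasibility function in the sense of [1, Definition 1], and it equals $F^a$ on $\mathcal X$.

## III. Lower bounds

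### A. The ALaM update

With exact function approximation, ALaM iterates
$$\pi^{k+1}\in\arg\min_\pi L(\pi,\lambda^k,\rho^k),\qquad \lambda^{k+1}=\big(\lambda^k+\rho^kF^{\pi^{k+1}}\big)_+ .$$
Take $\lambda^0=0$ and arbitrary penalties $\rho^k>0$, and put $P_k=\rho^0+\dots+\rho^{k-1}$. The next result is a counterpart, for multiplier iterations, of the penalty estimates in [5].

**Theorem 1.** *(a) Under Assumption 1, the average $\bar\pi=P_K^{-1}\sum_{k<K}\rho^k\pi^{k+1}$ satisfies $\operatorname{err}(\bar\pi)\le8P_K^{-1/(n+1)}$.*

*(b) For each $n$, there is one problem satisfying Assumption 1, with a scalar action, on which for every $K$ every convex combination of $\pi^1,\dots,\pi^K$ has $v\ge\frac14\min\{1,P_K^{-1/(n+1)}\}$.*

*Proof.* (a) Lemma 1(a) gives $L(\pi^{k+1},\lambda^{k+1},0)\le-J^\star$. For any $\lambda\ge0$, the projection inequality gives
$$\rho^k\langle F^{\pi^{k+1}},\lambda-\lambda^{k+1}\rangle\le\tfrac12\|\lambda-\lambda^k\|^2-\tfrac12\|\lambda-\lambda^{k+1}\|^2 .$$
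Summing and using convexity, we get $L(\bar\pi,\lambda,0)+J^\star\le\|\lambda\|^2/(2P_K)$.

Since $\operatorname{err}\le1$, we may assume $b=P_K^{-1/(n+1)}\le1$. If $v(\bar\pi)=0$, take $\lambda=0$. Otherwise take $\lambda=3b^{-n}\mathbf 1_Q$, where $Q\subset\mathcal X$ is a cube of side $b$ containing a maximizer of $F^{\bar\pi}$. In both cases $V(\bar\pi)+J^\star\le3b+9b/2$, and Lemma 1(b) applies.

(b) Let $d(x)$ be the $\ell_\infty$ distance to the center of $\mathcal X$. For $a\in[-\frac12,\frac12]$, set $J(a)=a+\frac12$ and $F^a=a-d$. Define
$$R(P)=\tfrac12\min\Big\{1,\big(2(n+1)/P\big)^{1/(n+1)}\Big\},\qquad R_k=R(P_k),\qquad a_k=\frac{P_kR_k-P_{k-1}R_{k-1}}{P_k-P_{k-1}},$$
with $R(0)=\frac12$. The function $PR(P)$ is concave, vanishes at zero, and has slope at least $R(P)/2$. Therefore $R_k/2\le a_k\le R_k\le R_{k-1}$.

We claim that $\pi^k=a_k$ and $\lambda^k=P_k(R_k-d)_+$. Assume the formula for $\lambda^{k-1}$. Treating $d\le R_{k-1}$ and $d>R_{k-1}$ separately shows
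$$\big(\lambda^{k-1}+\rho^{k-1}(a_k-d)\big)_+=P_k(R_k-d)_+ .$$
This function has integral $P_k2^nR_k^{n+1}/(n+1)=\min\{1,P_k/(2n+2)\}$.

The derivative of the subproblem in $a$ is $-1+\int(\lambda^{k-1}+\rho^{k-1}(a-d))_+$. At $a_k$ it is either zero, or negative with $a_k=\frac12$. It is strictly increasing near $a_k$, so $a_k$ is the unique minimizer. This proves the claim. Finally, $v(a)=a_+$, and $a_k\ge R_K/2$ for all $k\le K$. ∎

In this example $\|\lambda^k\|\ge(2R_k)^{-n/2}\to\infty$ when $P_k\to\infty$. Boundedness, continuity and convexity therefore do not supply the optimal $L^2$ multiplier selected in the proof of [1, Theorem 1]. The problems in the next subsection do have one.

### B. Arbitrary multiplier updates

We hide a safe action behind many unsafe ones, called decoys, that earn slightly more.

Let $M$ be the power of two with $16K\le M<32K$, and set
$$w=s/256,\qquad A=w/4,\qquad \eta=A/(8M^{3/2}).$$
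Since $\lfloor1/w\rfloor^n\ge128K$, we can choose $2M$ cubes $Q_j^\pm\subset\mathcal X$ of side $w$ with disjoint interiors. For each of them let $\varphi_Q(x)=\min\{A,\operatorname{dist}_\infty(x,\mathbb R^n\setminus Q)\}$. This function equals $A$ on a plateau of side $w/2$.

With $H$ a Hadamard matrix of order $M$, define
$$G_i=\sum_{j=1}^MH_{ij}\big(\varphi_{Q_j^+}-\varphi_{Q_j^-}\big)\quad(1\le i\le M),\qquad G_0=\sum_Q\varphi_Q .$$
These functions are 1-Lipschitz and bounded by $A$. Since $\rho_{\max}s^{n+1}\le K^{-5/2}$, they also satisfy
$$2\rho_{\max}\|G_i\|^2\le\rho_{\max}Mw^{n+1}A\le\frac{8\cdot32^{5/2}}{256^2}\,\eta<\eta.\tag{2}$$

An action is a pair $(\theta,u)$, where $\theta$ is a probability vector on $\{1,\dots,M+2\}$ and $u\in[0,1]$. Set
$$J(\theta,u)=1-\frac u2-\sum_i\theta_i\tau_i,\qquad F^{(\theta,u)}=\sum_i\theta_iF_i-\frac u2,$$
with the following independent random data.

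- For each decoy $i\le M$, draw $(\sigma_i,r_i)$ uniformly from $\{\pm1\}\times\{1,\dots,M\}$. Put $F_i=\sigma_iG_i$ and $\tau_i=r_i\eta$.
- Put $\tau_{M+1}=\tau_{M+2}=(M+1)\eta$. A fair coin designates one of these two indices as *safe*, with $F_i=0$. The other has $F_i=G_0$.

Every outcome satisfies Assumption 1; the safe index with $u=1$ gives strict feasibility. Feasibility is equivalent to the $2M$ linear constraints on the plateaus. Spreading the corresponding linear programming multipliers uniformly over the plateaus gives a bounded optimal multiplier.

**Lemma 2.** *If $\theta_{\rm safe}\le1/2$, then $\operatorname{err}(\theta,u)\ge A/(8\sqrt M)$.*

*Proof.* Let $\xi_i=\sigma_i\theta_i$ for $i\le M$. Orthogonality gives $\|H^\top\xi\|_\infty\ge\|\xi\|_2\ge\|\xi\|_1/\sqrt M$. Evaluating on a plateau of the appropriate sign yields
$$v(\theta,u)\ge\frac{A(1-\theta_{\rm safe})}{\sqrt M}-\frac u2\ge\frac A{2\sqrt M}-\frac u2 .$$
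The safe index with $u=0$ is feasible, so
$$J^\star-J(\theta,u)\ge \frac u2-(M+1)\eta\ge \frac u2-\frac A{4\sqrt M}.$$
Add the two inequalities. ∎

The penalty could reveal many decoys in one answer. The next lemma shows that it mixes only nearly tied ones.

**Lemma 3.** *For every query $(\lambda,\rho)$ there is a function $\lambda^\circ\ge0$, depending only on the query, with the following property. Define the scores $c_i=\tau_i+\langle\lambda^\circ,F_i\rangle$. If $c_i\ge c_j+\eta$ for some $j$, then $\theta_i=0$ in every minimizer of $L(\cdot,\lambda,\rho)$.*

*Proof.* Let $u^\circ$ minimize $u/2+\int\psi_\rho(\lambda,-u/2)$ over $[0,1]$, and put $\lambda^\circ=(\lambda-\rho u^\circ/2)_+$. Let $(\theta,u)$ minimize the full subproblem. Write $G=\sum_i\theta_iF_i$ and $\lambda^+=(\lambda+\rho G-\rho u/2)_+$.

Applying Lemma 1(a) to the two subproblems gives
$$(u^\circ-u)\Big(1-\int\lambda^+\Big)\ge0,\qquad (u-u^\circ)\Big(1-\int\lambda^\circ\Big)\ge0 .$$
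Hence $(u-u^\circ)\int(\lambda^+-\lambda^\circ)\ge0$. Since $(a_+-b_+)^2\le(a_+-b_+)(a-b)$, we obtain
$$\|\lambda^+-\lambda^\circ\|^2\le\rho\Big\langle\lambda^+-\lambda^\circ,\ G-\frac{u-u^\circ}2\Big\rangle\le\rho\|\lambda^+-\lambda^\circ\|\,\|G\| .$$
By (2), $|\langle\lambda^+-\lambda^\circ,F_i\rangle|<\eta/2$ for every $i$. By Lemma 1(a), $\theta$ is supported on the indices minimizing $\tau_i+\langle\lambda^+,F_i\rangle$. The claim follows. ∎

**Theorem 2.** *Let $n,K\ge1$ and $\rho_{\max}\ge0$. For every randomized $K$-step multiplier method, there is a problem satisfying Assumption 1 on which*
$$\mathbb E\operatorname{err}\ge2^{-18}\,sK^{-1/2}.$$
*The problem is a one-step environment with $O(K)$ action coordinates and a bounded optimal multiplier.*

*Proof.* It suffices to fix the method's random seed and bound the error averaged over the random problem. We simulate the answers while revealing the decoys gradually.

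*The simulation.* Give decoy $i$ the $2M$ boxes $(i,\sigma,r)$, and place a token in box $(i,\sigma_i,r_i)$. The decoy is *found* when that box is opened.

For a query, give box $(i,\sigma,r)$ the score $r\eta+\sigma\langle\lambda^\circ,G_i\rangle$. Let $c_{\min}$ be the least score of a token found so far, or $+\infty$ if there is none. Repeatedly open a lowest-scoring unopened box of an unfound decoy, as long as its score is below $c_{\min}+\eta$. Then answer by minimizing the subproblem over actions with $\theta$ supported on the found decoys.

The simulation never uses the coin. Given its history, each unfound token is uniform over the unopened boxes of its decoy.

*Few boxes are opened.* Each opening finds a token with conditional probability at least $1/(2M)$. So within one query, the expected number of openings up to and including the first new token is at most $2M$.

If that token has score $c'$, all later openings for this query have scores in $[c',c'+\eta)$. There is at most one such box for each pair $(i,\sigma)$, hence at most $2M$ of them. The total number $N$ of openings therefore satisfies $\mathbb EN\le4MK$.

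Call a decoy *spent* if it is found or at least $M$ of its boxes are open. At most $N/M$ decoys have $M$ open boxes. An opening in an unspent decoy succeeds with conditional probability at most $1/M$. Thus the expected number of spent decoys is at most $2\,\mathbb EN/M\le8K\le M/2$. With probability at least $1/2$, some decoy is still unspent after the last query. Call this event $\mathcal E$.

*On $\mathcal E$, all simulated answers are correct.* Fix a query and an unspent decoy $i$. Choose $\sigma$ with $\sigma\langle\lambda^\circ,G_i\rangle\le0$. All $M$ boxes $(i,\sigma,\cdot)$ have score at most $M\eta$, and one of them stays closed. Hence $c_{\min}+\eta\le M\eta$ when the query is answered.

At that time every unfound decoy has score at least $c_{\min}+\eta$. The indices $M+1$ and $M+2$ have score at least $(M+1)\eta$. By Lemma 3, the true and simulated subproblems have the same set of minimizers, and so the same answer.

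The event $\mathcal E$ and the simulated output are independent of the coin. At least one of $\theta_{M+1},\theta_{M+2}$ is at most $1/2$. The true output therefore has $\theta_{\rm safe}\le1/2$ with probability at least $1/4$. Lemma 2 gives $\mathbb E\operatorname{err}\ge A/(32\sqrt M)\ge2^{-18}sK^{-1/2}$. ∎

## IV. Stable-center multiplier method

We now construct a method that nearly attains Theorem 2. Write $a\lesssim b$ if $a$ is at most an absolute constant times $b$. Set
$$q=\lceil\log_2K\rceil,\qquad T=\lfloor K/(q+2)\rfloor,\qquad \alpha=2\ln K/T.$$
We assume that $K$ exceeds an absolute constant, so that $\alpha\le1$. If $s=K^{-1/n}$, all queries use $\rho=0$. Otherwise they use $\rho=\rho_{\max}$, and then $\rho s^{n+1}=K^{-5/2}$.

### A. Augmented Lagrangian function

Let $\mathcal D_l$ be the dyadic cubes of side $2^{-l}$ in $\mathcal X$, and let $\mathcal D=\mathcal D_0\cup\dots\cup\mathcal D_q$. Let $j$ be the largest index in $\{0,\dots,q\}$ with $b:=2^{-j}\ge s$. Then $s\le b\le2s+1/K$.

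Inside each finest cube $i\in\mathcal D_q$, fix a small cube $B_i$. Choose these so that $W_0=\bigcup_iB_i$ satisfies $\rho|W_0|\le1/K$. Let $f_i^\pi$ be the average of $F^\pi$ over $B_i$, and add a dummy index $0$ with $f_0^\pi=0$.

Let $\mathcal S$ be the probability simplex on $\mathcal D_q\cup\{0\}$. For $p\in\mathcal S$, define
$$p(Q)=\sum_{i\subset Q}p_i,\qquad \nu_p=3\sum_{i\ne0}\frac{p_i\mathbf 1_{B_i}}{|B_i|},\qquad \ell(\pi,p)=L(\pi,\nu_p,0)=-J(\pi)+3\sum_ip_if_i^\pi .$$
The Lipschitz condition gives
$$V(\pi)\le\max_{p\in\mathcal S}\ell(\pi,p)+3/K.\tag{3}$$

To obtain curvature at slack constraints, we add the constant $\rho$ to the multiplier on a set $W\supset W_0$. Since $F^\pi\ge-1$,
$$L(\pi,\nu_p+\rho\mathbf 1_W,\rho)=\ell(\pi,p)+U_W(\pi)-\frac{\rho|W|}2,$$
where
$$U_W(\pi)=\frac\rho2\int_W(1+F^\pi)^2+\frac\rho2\int_{\mathcal X\setminus W}(F^\pi)_+^2 .$$
The term $U_W$ is nonnegative and increases with $W$. For a feasible policy it is at most $\rho|W|/2$.

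Let $\pi^+$ answer this query. The function $\psi_\rho$ is convex in $F$, and on $W$ it is quadratic in $F$ for $F\ge-1$. Lemma 1(a) therefore gives, for every $\pi$,
$$\ell(\pi,p)+U_W(\pi)\ge\ell(\pi^+,p)+U_W(\pi^+)+\frac\rho2\int_W\big(F^\pi-F^{\pi^+}\big)^2.\tag{4}$$
A larger $W$ thus gives more curvature, at the price of a bias of order $\rho|W|$.

### B. Multiplier center

Let $g$ be a standard Gaussian vector indexed by $\mathcal D$. For a nonempty compact convex set $C\subset\mathcal S$, put
$$Y_C(g)=\max_{p\in C}\Big\{-\sum_ip_i\ln p_i+\frac1{q+1}\sum_{Q\in\mathcal D}g_Q\,p(Q)\Big\},$$
and let $p_C(g)$ be the unique maximizer. Define the potential $\Psi(C)=\mathbb EY_C$ and the center $m(C)=\mathbb Ep_C\in C$. Both are deterministic.

We have $|Y_C|\le nq+\|g\|_\infty$ and $\mathbb E\|g\|_\infty^2\lesssim nq$. Consequently,
$$0\le\Psi(C)\le\Lambda:=\Psi(\mathcal S)\lesssim nq .$$

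### C. Update rules

The method performs $q+2$ steps of bisection on $c\in[-1,3]$, each using the test below. A success replaces the upper endpoint by $c$, and a failure replaces the lower endpoint. The output is the policy from the last success, or any policy if there is none.

**Algorithm 1: Test of the level $c$.** Start from $C_0=\mathcal S$, $y_0=m_0=m(\mathcal S)$ and $W_0$. For $t=0,\dots,T-1$:

1. Put $z_t=(1-\alpha)y_t+\alpha m_t$. Query $(\nu_{z_t}+\rho\mathbf 1_{W_t},\rho)$ and receive $\pi_t$.
2. Put $C_{t+1}=\{p\in C_t:\ell(\pi_t,p)\ge c\}$. If it is empty, report *success*. Return a convex combination $\pi$ of $\pi_0,\dots,\pi_t$ with $\max_p\ell(\pi,p)\le c$.
3. Put $m_{t+1}=m(C_{t+1})$ and $\Delta_t=\Psi(C_t)-\Psi(C_{t+1})$.
4. If $\Delta_t\le2\Lambda/T$, *accept* the step and put $y_{t+1}=(1-\alpha)y_t+\alpha m_{t+1}$. Otherwise put $y_{t+1}=y_t$.
5. If $\rho=0$, keep $W_{t+1}=W_t$. Otherwise choose $W_{t+1}\supset W_t$ so that, for every $Q\in\mathcal D_j$,
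$$|W_{t+1}\cap Q|=\max\Big\{|W_t\cap Q|,\ \min\Big\{b^n,\frac{\max\{m_t(Q),m_{t+1}(Q)\}}{\rho K}\Big\}\Big\}.$$

If the loop finishes, report *failure*.

In step 2, emptiness means $\max_p\min_{t'\le t}\ell(\pi_{t'},p)\le c$. The minimax theorem and convexity in $\pi$ then provide the required combination. The method makes at most $(q+2)T\le K$ queries.

## V. Convergence analysis

We first show that the center moves little when the potential drops little. Part (c) of the lemma keeps the sets $W_t$ small.

**Lemma 4.** *Let $C'\subset C$ be nonempty compact convex subsets of $\mathcal S$, with centers $m'$ and $m$. Put $\delta=m'-m$ and $\Delta=\Psi(C)-\Psi(C')$.*

*(a) We have $\|\delta\|_1\le2\sqrt\Delta$. For each $l\le q$, we have $\sum_{Q\in\mathcal D_l}\big(\sqrt{m'(Q)}-\sqrt{m(Q)}\big)^2\le\Delta$.*

*(b) We have $\|\delta\|_{\mathcal D}:=\big(\sum_{Q\in\mathcal D}\delta(Q)^2\big)^{1/2}\lesssim q^{3/2}\Delta+nq^2/K$.*

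*(c) The centers of any nested sequence $C_0\supset\dots\supset C_T$ of such sets satisfy $\sum_{Q\in\mathcal D_j}\max_tm_t(Q)\lesssim nq^3$.*

*Proof.* (a) For fixed $g$, the objective defining $Y_C$ is a constant minus $\mathrm{KL}(p\|\omega)$, for a positive probability vector $\omega$. Csiszár's inequality [17] states that the minimizer $p$ of $\mathrm{KL}(\cdot\|\omega)$ over a convex set satisfies $\mathrm{KL}(p'\|\omega)\ge\mathrm{KL}(p'\|p)+\mathrm{KL}(p\|\omega)$ for all $p'$ in that set. Hence
$$Z:=Y_C-Y_{C'}\ge\mathrm{KL}(p_{C'}\|p_C)\ge\sum_i\big(\sqrt{p_{C',i}}-\sqrt{p_{C,i}}\big)^2 .$$
The last expression is jointly convex in the two vectors. Taking expectations gives $\sum_i(\sqrt{m_i'}-\sqrt{m_i})^2\le\Delta$. Cauchy–Schwarz gives the first claim, and the triangle inequality in $\ell_2$ gives the second.

(b) We have $\partial Y_C/\partial g_Q=p_C(g)(Q)/(q+1)$. Gaussian integration by parts gives $-\delta(Q)=(q+1)\,\mathbb E[g_QZ]$.

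Fix a unit vector $\xi$, and let $N=\xi^\top g$ and $a=2\sqrt{\ln K}$. Then $\mathbb E(N-a)_+^2\le e^{-a^2/2}=K^{-2}$. Since $Z\ge0$ and $\mathbb EZ=\Delta$,
$$\mathbb E[NZ]\le a\Delta+(\mathbb EZ^2)^{1/2}/K\lesssim\sqrt q\,\Delta+nq/K .$$
Take the supremum over $\xi$.

(c) We use the Rademacher–Menshov argument. Extend the sequence constantly up to time $2^q$, and put $u_t(Q)=\sqrt{m_t(Q)}$. Each interval $[0,t]$ splits into dyadic time intervals, with at most one from each of the $q+1$ generations. Therefore
$$\max_t\big(u_t(Q)-u_0(Q)\big)^2\le(q+1)\sum_{[t',t'']\ \text{dyadic}}\big(u_{t''}(Q)-u_{t'}(Q)\big)^2 .$$
Sum over $Q\in\mathcal D_j$. By (a), each generation telescopes to at most $\Lambda$. Thus $\sum_Q\max_tm_t(Q)\le2+2(q+1)^2\Lambda$. ∎

Define the dual value and the target accuracy by
$$D_t=\min_\pi\{\ell(\pi,y_t)+U_{W_t}(\pi)\},\qquad \varepsilon_K=n^2q^9\big(sK^{-1/2}+K^{-1}\big).$$

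**Lemma 5.** *There is an absolute constant $\kappa$ such that every accepted step satisfies*
$$D_{t+1}\ge(1-\alpha)D_t+\alpha(c-\kappa\varepsilon_K)-2\rho|W_{t+1}\setminus W_t| .$$

*Proof.* Put $\delta=m_{t+1}-m_t$, so that $y_{t+1}=z_t+\alpha\delta$. Acceptance and Lemma 4 give
$$\alpha\lesssim\frac{q^2}K,\qquad \Delta_t\lesssim\frac{nq^2}K,\qquad \|\delta\|_1\lesssim\frac{\sqrt n\,q}{\sqrt K},\qquad \|\delta\|_{\mathcal D}\lesssim\frac{nq^{7/2}}K.\tag{5}$$

Fix $\pi$, and let $e=F^\pi-F^{\pi_t}$ and $e_i=f_i^\pi-f_i^{\pi_t}$. The function $e$ is 2-Lipschitz, $|e|\le2$, and $e_0=0$. By (4) at $p=z_t$ and the monotonicity of $U_W$,
$$\ell(\pi,y_{t+1})+U_{W_{t+1}}(\pi)\ge\ell(\pi_t,y_{t+1})+U_{W_t}(\pi_t)+\Gamma,\qquad \Gamma:=3\alpha\sum_i\delta_ie_i+\frac\rho2\int_{W_t}e^2 .$$
The function $\ell(\pi_t,\cdot)$ is affine, $\ell(\pi_t,m_{t+1})\ge c$ and $U_{W_t}\ge0$. So the first two terms on the right sum to at least $(1-\alpha)D_t+\alpha c$. It remains to bound $\Gamma$ from below.

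*Case $\rho>0$.* For $Q\in\mathcal D_j$, let $\bar e_Q=\min_Q|e|$ and $w_Q=|W_{t+1}\cap Q|$. Comparing each $e_i$ with the value of $e$ at a minimizer of $|e|$ in its cube $Q$ gives
$$\Big|\sum_i\delta_ie_i\Big|\le\sum_Q|\delta(Q)|\,\bar e_Q+2b\|\delta\|_1 .$$
Also,
$$\frac\rho2\int_{W_t}e^2\ge\frac\rho2\sum_Qw_Q\bar e_Q^2-2\rho|W_{t+1}\setminus W_t| .$$
Minimizing over each $\bar e_Q$ yields
$$\Gamma\ge-\frac{9\alpha^2}2\sum_Q\frac{\delta(Q)^2}{\rho w_Q}-6\alpha b\|\delta\|_1-2\rho|W_{t+1}\setminus W_t| .$$

Use step 5, Lemma 4(a), and the inequality $(a-a')^2\le4\max\{a,a'\}(\sqrt a-\sqrt{a'})^2$. They give
$$\sum_Q\frac{\delta(Q)^2}{\rho w_Q}\le\frac{\|\delta\|_{\mathcal D}^2}{\rho b^n}+4K\Delta_t .$$
Here $1/(\rho b^n)\le1/(\rho s^n)=sK^{5/2}$. Therefore, by (5),
$$\alpha\sum_Q\frac{\delta(Q)^2}{\rho w_Q}+b\|\delta\|_1\lesssim\frac{n^2q^9s}{\sqrt K}+\frac{nq^4}K+\frac{\sqrt n\,qb}{\sqrt K}\lesssim\varepsilon_K .$$

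*Case $\rho=0$.* Expand $e_i$ as a telescoping sum of the values of $e$ at the centers of the ancestors of $i$ in $\mathcal D_0,\dots,\mathcal D_j$. The term at level $l$ is at most $2\cdot2^{-l}$ in absolute value, and the remainder is at most $2b$. Hence
$$\Big|\sum_i\delta_ie_i\Big|\le2\sum_{l=0}^j2^{-l}\sum_{Q\in\mathcal D_l}|\delta(Q)|+2b\|\delta\|_1\le2(q+1)\big(1+b^{1-n/2}\big)\|\delta\|_{\mathcal D}+2b\|\delta\|_1 .$$
The second step is Cauchy–Schwarz with $|\mathcal D_l|=2^{ln}$. In this case $b^{-n/2}\le s^{-n/2}=\sqrt K$, so by (5) the right side is $\lesssim\varepsilon_K$.

In both cases $\Gamma\ge-\alpha\kappa\varepsilon_K-2\rho|W_{t+1}\setminus W_t|$. Minimize over $\pi$. ∎

**Theorem 3.** *For all $n\ge1$, $K\ge2$ and $\rho_{\max}\ge0$, there is a deterministic $K$-step multiplier method such that, on every problem satisfying Assumption 1,*
$$\operatorname{err}\lesssim n^2(\log K)^9\big(sK^{-1/2}+K^{-1}\big).$$

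*Proof.* For bounded $K$, the claim follows from $\operatorname{err}\le1$. Otherwise use the method of Section IV.

Suppose that the test of $c$ fails. Since $\sum_t\Delta_t\le\Lambda$, at least $T/2$ steps are accepted. At the other steps, $D_{t+1}\ge D_t$. We have $c-D_0\le7$ and $(1-\alpha)^{T/2}\le1/K$. Iterating Lemma 5 gives
$$(c-\kappa\varepsilon_K-D_T)_+\le7/K+2\rho|W_T| .$$
Evaluating at an optimal policy gives $D_T\le-J^\star+\rho|W_T|/2$. By step 5 and Lemma 4(c), $\rho|W_T|\lesssim nq^3/K$. A failure therefore implies
$$J^\star\le-c+\kappa'\varepsilon_K\tag{6}$$
for an absolute constant $\kappa'$. Inequality (6) also holds at the initial lower endpoint $c=-1$.

By (3), a success returns a policy with $V\le c+3/K$. Every policy satisfies this at the initial upper endpoint $c=3$.

The final endpoints differ by $2^{-q}\le1/K$. The output thus has $V+J^\star\le\kappa'\varepsilon_K+4/K$, and Lemma 1(b) completes the proof. ∎

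The condition $s\ge K^{-1/2}$, under which Theorems 2 and 3 match, holds whenever $n\ge2$ and $\rho_{\max}\le K^{(n-4)/2}$. For fixed $n$ and $K\to\infty$, we obtain the following worst-case rates.

| Multiplier update | Error | Range of sharpness |
|---|---|---|
| Averaged ALaM, constant penalty | $K^{-1/(n+1)}$ | $n\ge1$, up to constants |
| Best update, $\rho_{\max}=0$ | $K^{-1/2-1/n}$ | $n\ge2$, up to logarithms |
| Best update, fixed $\rho_{\max}>0$ | $K^{-(n+6)/(2n+2)}$ | $n\ge4$, up to logarithms |

Theorem 2 also has a consequence in high dimension. If $K\le2^{n/5}$ and $\rho_{\max}\le2^{n/2}$, then $s\ge1/2$. Every multiplier method then has worst-case expected error at least $2^{-19}K^{-1/2}$, despite the exponentially large cap.

## VI. Conclusion

For convex, strictly feasible problems with Lipschitz state-wise constraints, we have determined how far the multiplier update of ALaM can be improved in dimensions $n\ge4$. With a fixed positive penalty cap and exact subproblems, the error exponent can be raised from $1/(n+1)$ to $(n+6)/(2n+2)$, and no further. The penalty contributes only $O(1/n)$ to the optimal exponent.

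For $n\le3$ with a fixed positive cap, our bounds do not match, because of the term $K^{-1}$ in Theorem 3. The logarithmic factors are not optimized. The method of Section IV uses highly concentrated multipliers on a grid of size exponential in $n$, and we do not know whether a trainable multiplier network can attain its rate.
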